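\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\nm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator*{\argmin}{argmin}

\title{\LARGE \bf Almost Global Convergence of a Reweighted, Regularized Safety
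Filter for Any Number of Velocity-Controlled Spherical Robots in Free Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safety filters with multiple Control Barrier Functions (CBFs) can trap open sets
of trajectories where barrier boundaries meet. We remove these traps by a
rank-one change of the weight matrix of the Quadratic Program (QP). We consider
fully actuated systems with unbounded inputs and a proportional nominal
controller. The obstacles are smooth convex bodies, or cylinders over such
bodies, with a common interior point. If the safe set has no corners and the
barrier gain exceeds an explicit bound, a single weight makes every strictly safe
goal almost globally asymptotically stable. This requires either an arbitrarily
small regularization of the QP, which preserves safety exactly, or boundaries in
general position and a sufficiently large gain. For bounded obstacles, the
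absence of corners is also necessary. The theorem applies to centralized
collision avoidance for velocity-controlled spherical robots in free space of
dimension at least two. There, one explicit formula for the weight, whose only
parameter is fixed by the smallest safety distance, serves every number of robots
and every goal formation without contacts.
\end{abstract}

\section{INTRODUCTION}

Autonomous systems seldom have just one safety requirement. A vehicle must avoid
several obstacles, and a team of robots has one constraint for each pair of its
members. The safety filter enforces all of them at once. Each requirement is
modeled by a Control Barrier Function (CBF), and a Quadratic Program (QP) returns
the admissible input nearest to that of a nominal controller
\cite{Ames2017,Wang2017}.

The filter guarantees safety, but it can destroy liveness, that is, convergence
to the goal. QP-based controllers can create stable equilibrium points on the
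boundary of the safe set \cite{Reis2021}, as well as limit cycles and unbounded
trajectories \cite{Mestres2025}. Describing the same safe set by an equivalent
CBF changes neither these equilibria nor their stability \cite{Chen2024}. Reis,
Carvalho and Aguiar \cite{Source} describe the equilibria that form where several
boundaries intersect, for a QP with a state-dependent weight $H(x)$. They observe
that an equilibrium at which $n$ independent barriers are active in $\R^n$ is
stable. Their analysis is local and takes the weight as given. It leaves open
whether the weight can be chosen to restore liveness, and whether such $n$-fold
intersections are the only obstruction.

In \cite{Reis2024}, stable deadlocks caused by disjoint obstacles are avoided by
reshaping a Control Lyapunov Function. In \cite{Chen2026}, they are removed in
examples by numerical policy optimization, and \cite{Mousavi2026} gives stability
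certificates for linear systems with several constraints. For robot teams,
\cite{Grover} characterizes the deadlocks of decentralized filters and resolves
them for two and three robots, while \cite{Jankovic} relates liveness to the
instability of two-agent equilibria. Navigation functions \cite{Koditschek} give
almost global convergence, but they replace the nominal controller. The closest
idea to ours is due to Huber, Billard and Slotine \cite{Huber}, who obtain
convergence around star-shaped obstacles by modulating the nominal field along
rays from an interior reference point. Xue and Figueroa \cite{Xue} bring this
idea into QP form. Our weight favors the same rays. To our knowledge, no earlier
result proves almost global convergence of a pairwise CBF filter for an arbitrary
team and arbitrary goals.

This paper starts from the weighted QP of \cite{Source}. It treats fully actuated
systems with a proportional nominal controller, convex obstacles with a common
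interior point, and a barrier gain above an explicit bound
(Assumption~\ref{as:main}). Its contributions are as follows:
\begin{itemize}
\item A rank-one weight for which every trajectory can be classified, with an
explicit region of attraction (Theorem~\ref{thm:global}).
\item Almost global stability of every strictly safe goal, with the same weight,
when the safe set has no corners (Theorem~\ref{thm:main}). The QP must be
slightly regularized, or else have boundaries in general position and a large
gain.
\item A converse for bounded obstacles: if there is a corner, no continuous
weight works for all goals (Theorem~\ref{thm:converse}).
\item Under either of the same two regularity conditions, almost global
convergence for any number of spherical robots in $\R^d$, $d\ge2$, and any goals
without contacts (Corollary~\ref{cor:robots}).
\end{itemize}

\section{PRELIMINARIES}

{\it Notation}: For a positive definite matrix $X$, we write
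$\ip{u}{v}_X=u^\T Xv$ and $\nm{v}_X^2=\ip{v}{v}_X$, omitting $X$ when it is the
identity. The letters $c$ and $C$ denote positive constants that may change from
line to line. A null set is a set of Lebesgue measure zero. We use three standard
facts.

{\bf(F1)} For a fixed, finite and consistent system of linear equations and
inequalities, the distance from a point to the solution set is at most a constant
times the largest violation at that point \cite{Hoffman}.

{\bf(F2)} Let $w$ be the projection of $z$ onto a closed convex cone $\mathcal T$
in a Euclidean space, and let $y=z-w$. Then $\ip{w}{y}=0$ and $\ip{w'}{y}\le0$
for all $w'\in\mathcal T$. As functions of $z$, $\frac12\nm{w}^2$ and
$\frac12\nm{y}^2$ are $C^1$, with gradients $w$ and $y$ \cite{Moreau}.

{\bf(F3)} A continuous map that agrees at each point with one of finitely many
$C^1$ maps is locally Lipschitz \cite{Scholtes}. Two locally Lipschitz maps have
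the same derivative at almost every point where they agree.

\subsection{Overlapping Control Barrier Functions}

Consider the system and nominal controller
\begin{align}
\dot x=u,\qquad u_{nom}(x)=q-x, \label{eq:system}
\end{align}
where $x,u\in\R^n$ and $q$ is the goal. Functions $h_1,\dots,h_N$ define the
obstacles $\{h_i<0\}$ and the safe set $\Cs=\{x:h_i(x)\ge0\ \forall i\}$. The
barrier gain is $\alpha>0$.

\begin{assumption}\label{as:main}
There is $r>0$ such that, for each $i$:\\
{\bf(i)} $h_i$ is $C^\infty$ and convex. There is a subspace $E_i$, with
orthogonal projection $P_i$, such that $h_i(x)=h_i(P_ix)$ and
$E_i\cap\{h_i\le0\}$ is bounded.\\
{\bf(ii)} $h_i(x)<0$ whenever $\nm{x}<r$.\\
{\bf(iii)} The goal is strictly safe: $h_i(q)>0$.\\
{\bf(iv)} $\alpha>\limsup_{\nm{P_ix}\to\infty}\ip{\nabla h_i(x)}{x}/h_i(x)$.
\end{assumption}

By (ii), the origin is placed inside the obstacles, not at the goal. Bounded
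obstacles have $E_i=\R^n$, and cylinders are needed for robot teams. For
quadratic barriers, (iv) reads $\alpha>2$.

The assumption implies that $\nabla h_i\in E_i$, that $\nm{P_iq}>r$, and that
$h_i(x)\to\infty$ as $\nm{P_ix}\to\infty$. The inequality
$h_i(v)\ge h_i(x)+\ip{\nabla h_i(x)}{v-x}$ gives
\begin{align}
\ip{\nabla h_i(x)}{x}&\ge h_i(x)-h_i(0), \label{eq:conv1}\\
\ip{\nabla h_i(x)}{x}&\ge r'\nm{\nabla h_i(x)}
\ \text{ if } h_i(x)\ge\!\max_{\nm{v}\le r'}\!h_i(v). \label{eq:conv2}
\end{align}
In particular, \eqref{eq:conv2} holds on $\Cs$ with $r'=r$. By \eqref{eq:conv1},
the gradients do not vanish on $\Cs$. Hence $\partial\Cs$ is null and
$\intr\Cs=\{x:h_i(x)>0\ \forall i\}$.

Let $\A(x)=\{i:h_i(x)=0\}$. For an index set $\B$, let $E_\B=\sum_{i\in\B}E_i$,
with orthogonal projection $P_\B$.

\begin{definition}[Corners]
A point $x\in\partial\Cs$ is a \emph{corner} if the vectors $\nabla h_i(x)$,
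$i\in\A(x)$, span $E_{\A(x)}$. The boundaries are in \emph{general position} if
these vectors are linearly independent for every $x\in\R^n$.
\end{definition}

For bounded obstacles, a corner is a point where the normals span $\R^n$.
Intersections of fewer than $n$ boundaries are then not corners.

\begin{definition}[Almost Global Stability]
The goal is \emph{almost globally asymptotically stable} (AGAS) if it is locally
asymptotically stable and there is a null set outside which every solution
starting in $\Cs$ converges to $q$.
\end{definition}

\subsection{QP-Based Safety Filter with a Rank-One Weight}

Fix $0<\rho\le r$, put $r_0=\rho^2/r\le r$, and define
\begin{align}
H(x)=I-\frac{xx^\T}{\rho^2+\nm{x}^2},\quad
G(x)=H(x)^{-1}=I+\frac{xx^\T}{\rho^2}. \label{eq:weight}
\end{align}
For $\varepsilon\ge0$, put $\psi_i=\varepsilon|h_i|^{3/2}$. The filter is
\begin{align}
(u^\star,\delta^\star)=\argmin_{(u,\delta)\in\R^n\times\R^N}\ &
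\tfrac12\nm{u-u_{nom}}_H^2+\tfrac12\nm{\delta}^2 \label{eq:QP}\\
\text{s.t. }\ip{\nabla h_i}{u}+\alpha h_i&\ge-\sqrt{\psi_i}\,\delta_i,
\quad i=1,\dots,N, \nonumber
\end{align}
and the closed-loop system is $\dot x=f_{cl}(x):=u^\star(x)$.

With $\varepsilon=0$, this is the QP of \cite{Source} without its Lyapunov
constraint. The solution of such a QP need not be Lipschitz when the active
gradients are dependent \cite{Regularity}. Taking $\varepsilon>0$ is a
regularization in the spirit of the optimal-decay QP of \cite{Zeng}, and it
vanishes on the obstacle boundaries. In both cases, the filter returns $u_{nom}$
whenever $u_{nom}$ satisfies the usual CBF inequalities.

\begin{remark}\label{rem:affine}
A system $\dot x=f(x)+g(x)u$ with invertible $g$ has the same closed loop if one
uses the nominal input $g^{-1}(q-x-f)$ and the weight $g^\T Hg$. A nominal gain
$k>0$ is absorbed by rescaling time, which replaces $\alpha$ by $\alpha/k$.
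\end{remark}

The constraints are affine, so the KKT conditions are necessary and sufficient.
They give $\delta_i^\star=\sqrt{\psi_i}\lambda_i$ and
\begin{align}
f_{cl}&=q-x+G\zeta,\qquad \zeta=\textstyle\sum_i\lambda_i\nabla h_i,
\label{eq:kkt1}\\
s_i&:=\ip{\nabla h_i}{f_{cl}}+\alpha h_i+\psi_i\lambda_i\ge0, \label{eq:kkt2}
\end{align}
with $\lambda_i\ge0$ and $\lambda_is_i=0$. Constraint $i$ is \emph{active} if
$s_i=0$. For the weight \eqref{eq:weight}, equation \eqref{eq:kkt1} becomes
\begin{align}
f_{cl}=q+\zeta-(1-b)x,\qquad b=\ip{x}{\zeta}/\rho^2. \label{eq:cl}
\end{align}

\begin{theorem}[Feasibility and Safety]\label{thm:basic}
Under Assumption~\ref{as:main}:\\
{\bf(i)} On a neighborhood of $\Cs$, the QP has a unique solution, which is
continuous in $x$, and the multipliers are locally bounded. Both $\Cs$ and
$\intr\Cs$ are forward invariant for every solution. This part holds for any
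continuous positive definite weight.\\
{\bf(ii)} On $\Cs$,
\begin{align}
0\le b\le1+\nm{q}/r,\qquad \nm{\zeta}\le r_0\,b, \label{eq:key}
\end{align}
and solutions are defined for all $t\ge0$.\\
{\bf(iii)} There are constants $R$ and $C_0$ such that, if constraint $i$ is
active at $x\in\Cs$, then $\nm{P_ix}\le R$ and $h_i(x)\le C_0/\alpha$. They do
not depend on $\rho$ or $\varepsilon$, and remain valid when $\alpha$ increases.
\end{theorem}

\begin{proof}
{\bf(i)} The open set $\Omega=\{x:h_i(x)>h_i(0)\ \forall i\}$ contains $\Cs$. On
$\Omega$, the pair $u=tx$, $\delta=0$ is feasible for large $t$, by
\eqref{eq:conv1}. The cost is strictly convex, so the solution is unique. On a
compact subset of $\Omega$, \eqref{eq:conv1} gives
$\ip{x}{\zeta}\ge c\nm{\lambda}$, and so $\nm{\zeta}\ge c\nm{\lambda}$. Summing
the equations $\lambda_is_i=0$ yields
\begin{align}
\nm{\zeta}_G^2+\textstyle\sum_i\lambda_i(\alpha h_i+\psi_i\lambda_i)
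=\ip{\zeta}{x-q}. \label{eq:sum}
\end{align}
Thus $c\nm{\lambda}^2\le C\nm{\lambda}$, and the multipliers are locally bounded.
Limits of KKT points are KKT points, so uniqueness implies continuity. Solutions
exist by Peano's theorem. By \eqref{eq:kkt2}, $\dot h_i\ge-C|h_i|$ on compact
subsets of $\Omega$, which proves both invariance claims.

{\bf(ii)} By \eqref{eq:conv2}, $\rho^2b=\ip{x}{\zeta}\ge r\nm{\zeta}$. Since
$\nm{\zeta}_G^2\ge\rho^2b^2$, equation \eqref{eq:sum} gives
$b^2\le b(1+\nm{q}/r)$. This proves \eqref{eq:key}, and $f_{cl}$ has at most
linear growth.

{\bf(iii)} By \eqref{eq:key}, $\nm{q+\zeta}\le2\nm{q}+r$. If $s_i=0$, then
\eqref{eq:cl} gives
\begin{align}
\alpha h_i\le\ip{\nabla h_i}{x}+(2\nm{q}+r)\nm{\nabla h_i}. \label{eq:range}
\end{align}
As $\nm{P_ix}\to\infty$, we may take $r'\to\infty$ in \eqref{eq:conv2}, so
$\nm{\nabla h_i}=o(\ip{\nabla h_i}{x})$. Assumption~\ref{as:main}(iv) therefore
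excludes \eqref{eq:range} for $\nm{P_ix}$ larger than some $R$. Let $C_0$ bound
the right side of \eqref{eq:range} on $\nm{P_ix}\le R$.
\end{proof}

The bound \eqref{eq:key} is the reason for choosing \eqref{eq:weight}. If $b>0$
and $p=-\zeta/b$, then
\begin{align}
f_{cl}=u_{nom}+b\,(x-p),\qquad \nm{p}\le r_0. \label{eq:dilation}
\end{align}
However many constraints are active, the correction is a dilation about a point
that lies in the closure of every obstacle.

For an index set $\I$, let $U$ have columns $\nabla h_i$, $i\in\I$. Put
$\Psi=\diag\{\psi_i\}_{i\in\I}$ and $S=U^\T GU+\Psi$. At the points of $\intr\Cs$
where $S$ is invertible, define the smooth maps
\begin{align}
\lambda_\I&=-S^{-1}\big(U^\T(q-x)+\alpha h_\I\big),\nonumber\\
f_\I&=q-x+GU\lambda_\I, \label{eq:pieces}
\end{align}
where $h_\I=(h_i)_{i\in\I}$ and $f_\emptyset=q-x$. If $\I=\{i:\lambda_i>0\}$ at
such a point, then $\lambda_\I$ lists the positive multipliers and $f_{cl}=f_\I$.

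\begin{lemma}[Regularity]\label{lem:lip}
Under Assumption~\ref{as:main}, $f_{cl}$ is locally Lipschitz on $\intr\Cs$ in
each of the following cases:\\
{\bf(R1)} $\varepsilon>0$.\\
{\bf(R2)} $\varepsilon=0$, the boundaries are in general position, and
$\alpha\ge\alpha_0$, where $\alpha_0$ depends only on the barriers, $r$ and $q$.
\end{lemma}

\begin{proof}
Under (R1), every $S$ is positive definite on $\intr\Cs$, and (F3) applies.

For (R2), we claim that the active gradients are independent everywhere on $\Cs$
once $\alpha$ is large. Otherwise there are $\alpha_k\to\infty$, $\rho_k\le r$,
points $x_k\in\Cs$ and a fixed set $\I$ of active constraints whose gradients are
dependent at $x_k$. By Theorem~\ref{thm:basic}(iii), $P_\I x_k$ is bounded and
$h_i(x_k)\to0$ for $i\in\I$. A limit point of $P_\I x_k$ violates general
position. This proves the claim. Near any point, the active set is contained in
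the active set at that point, so (F3) applies again.
\end{proof}

\section{Closed-loop System Analysis}

Assumption~\ref{as:main} holds throughout this section. Uniqueness of solutions
is not assumed.

\subsection{Location of Equilibrium Points}

An equilibrium point in $\Cs$ other than $q$ is called \emph{undesirable}.

\begin{lemma}\label{lem:equil}
{\bf(i)} $f_{cl}=q-x$ on a ball centered at $q$.\\
{\bf(ii)} Every undesirable equilibrium point lies on $\partial\Cs$ and has
$b>1$.\\
{\bf(iii)} The limit set of a bounded solution in $\Cs$ is a connected set of
equilibrium points.
\end{lemma}

\begin{proof}
{\bf(i)} Near $q$, the nominal input satisfies all constraints.

{\bf(ii)} If $f_{cl}(x)=0$ and $x\ne q$, then $\zeta\ne0$, so $b>0$ and some
$\lambda_i>0$. Then $s_i=0$ forces $h_i(x)=0$. By \eqref{eq:dilation},
$q=(1-b)x+bp$ with $h_i(p)\le0$. If $b\le1$, convexity gives $h_i(q)\le0$, a
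contradiction.

{\bf(iii)} Let $m(x)=\rho^2+\nm{x}^2$ and
$W(x)=-(\rho^2+\ip{x}{q})/\sqrt{m(x)}$. Direct computation gives
\begin{align}
\sqrt m\,\nabla W=H(x)(x-q)=\frac{\rho^2+\ip{x}{q}}{m}\,x-q. \label{eq:gradW}
\end{align}
By \eqref{eq:kkt1}, $H(x)(x-q)=\zeta-Hf_{cl}$. Complementarity gives
$\ip{\zeta}{f_{cl}}\le0$ on $\Cs$. Hence
$\sqrt m\,\dot W\le-\nm{f_{cl}}_H^2$. By Barbalat's lemma, $f_{cl}(x(t))\to0$
along every bounded solution. Limit sets of bounded curves are connected.
\end{proof}

Up to a constant factor, $-W$ is the cosine of the angle between $(\rho,x)$ and
$(\rho,q)$ in $\R^{n+1}$. The filter thus decreases a spherical distance to the
goal.

\subsection{Stability of Boundary Equilibrium Points}

Fix an undesirable equilibrium point $x_e$, and write
\begin{align*}
z=x-x_e,\quad \A=\A(x_e),\quad a_i=\nabla h_i(x_e).
\end{align*}
The subscript $e$ denotes evaluation at $x_e$, and $\gamma=b_e-1>0$. Near $x_e$,
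only constraints in $\A$ can be active, and the matrix
$K=\sum_i\lambda_i\nabla^2h_i(x)$ is bounded and positive semidefinite. All
$O(\cdot)$ terms refer to $x\to x_e$ within $\Cs$.

We show that trajectories trapped near $x_e$ approach it at rate $\alpha$ in all
$n$ directions. If the $a_i$ do not span $\R^n$, volume along them shrinks at a
rate of at most about $(n-1)\alpha$. The first step needs neither independent
gradients nor strict complementarity.

\begin{lemma}[Rate of Approach]\label{lem:rate}
There is a ball $\mathcal U$ centered at $x_e$ such that
$\nm{f_{cl}}\le C\nm{z}$ on $\mathcal U\cap\Cs$, and every solution that stays in
$\mathcal U\cap\Cs$ for all $t\ge0$ satisfies
\begin{align}
\nm{z(t)}&\le Ce^{-\alpha t}\nm{z(0)},\nonumber\\
h_i(x(t))&\ge c\,e^{-\alpha t}h_i(x(0)),\quad i\in\A. \label{eq:rate}
\end{align}
In particular, $x_e$ is an isolated equilibrium point in $\Cs$.
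\end{lemma}

\begin{proof}
At $x_e$, \eqref{eq:cl} gives $q=-\gamma x_e-\zeta_e$. Also
$H_e(x_e-q)=\zeta_e$, so the fraction in \eqref{eq:gradW} equals $-\gamma$ there.
Differentiating the right side of \eqref{eq:gradW} then yields
\begin{align*}
H(x)(x-q)=\zeta_e-\gamma H_ez-\frac{\ip{\zeta_e}{z}}{m_e}x_e+O(\nm{z}^2).
\end{align*}
Put $\nu=\sum_{i\in\A}\lambda_ia_i-\zeta_e$. Since
$\zeta=\zeta_e+\nu+Kz+O(\nm{z}^2)$, equation \eqref{eq:kkt1} becomes
\begin{align}
Hf_{cl}=\nu+\gamma H_ez+Kz+\frac{\ip{\zeta_e}{z}}{m_e}x_e+O(\nm{z}^2).
\label{eq:expand}
\end{align}

{\bf Step 1.} We bound $v=f_{cl}+\alpha z$. By \eqref{eq:expand},
$\nu=Hv+O(\nm{z})$. For $i\in\A$,
\begin{align}
s_i=\ip{a_i}{v}+O(\nm{z}\nm{v}+\nm{z}^{3/2}). \label{eq:slack}
\end{align}
By (F1), there is $\lambda'\ge0$ with $\sum_{i\in\A}\lambda_i'a_i=\zeta_e$ and
$\nm{\lambda-\lambda'}\le C\nm{\nu}$. Complementarity gives
$\sum_i(\lambda_i-\lambda_i')s_i\le0$. Since
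$\nu=\sum_i(\lambda_i-\lambda_i')a_i$, it follows that
\begin{align*}
c\nm{v}^2-C\nm{z}\nm{v}\le\ip{\nu}{v}\le C\nm{z}^{1/2}(\nm{v}+\nm{z})^2.
\end{align*}
Therefore $v$, $f_{cl}$ and $\nu$ are all $O(\nm{z})$.

{\bf Step 2.} Define the polyhedral cone
\begin{align*}
\mathcal T=\{w:\ip{\zeta_e}{w}=0,\ \ip{a_i}{w}\ge0\ \forall i\in\A\}.
\end{align*}
By \eqref{eq:slack}, $\ip{a_i}{v}\ge-C\nm{z}^{3/2}$. Using also
$\lambda_is_i=0$,
\begin{align*}
\ip{\zeta_e}{v}=\textstyle\sum_i\lambda_i\ip{a_i}{v}-\ip{\nu}{v}
=O(\nm{z}^{3/2}).
\end{align*}
By (F1), the distance from $v$ to $\mathcal T$ is $O(\nm{z}^{3/2})$. Moreover,
$\ip{\nu}{w}\ge0$ for every $w\in\mathcal T$.

{\bf Step 3.} Decompose $z=w+y$ as in (F2), using the inner product of $H_e$, and
write $\nm{\cdot}_e$ for its norm. Since $\dot z=v-\alpha z$, Step 2 gives
\begin{align}
\tfrac12\tfrac{d}{dt}\nm{y}_e^2\le-\alpha\nm{y}_e^2+C\nm{z}^{3/2}\nm{y}_e.
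\label{eq:ydot}
\end{align}
Next, replace $H$ by $H_e$ in \eqref{eq:expand}, at a cost of $O(\nm{z}^2)$, and
multiply by $w^\T$. Using $\ip{\nu}{w}\ge0$, $w^\T Kw\ge0$ and
$\ip{\zeta_e}{z}=\ip{\zeta_e}{y}$, we obtain
\begin{align*}
\tfrac12\tfrac{d}{dt}\nm{w}_e^2\ge\gamma\nm{w}_e^2
-C_1\nm{w}_e\big(\nm{y}_e+\nm{z}^2\big)
\end{align*}
for some constant $C_1$. Let $L=4C_1/\gamma$ and
$\chi=\nm{w}_e^2-L^2\nm{y}_e^2$. Where $\chi>0$, we have $\nm{z}\le C\nm{w}_e$
and $C_1\nm{y}_e\le\gamma\nm{w}_e/4$. If $\mathcal U$ is small, the last two
differential inequalities then give $\dot\chi\ge\gamma\nm{w}_e^2\ge\gamma\chi$.
So a solution with $\chi>0$ at some time leaves $\mathcal U$.

A solution that stays in $\mathcal U$ therefore has $\chi\le0$, and so
$\nm{z}\le C\nm{y}_e$, at all times. By \eqref{eq:ydot},
\begin{align*}
\tfrac12\tfrac{d}{dt}\nm{y}_e^2\le-\big(\alpha-C\nm{z}^{1/2}\big)\nm{y}_e^2.
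\end{align*}
For small $\mathcal U$, this first gives decay at rate $\alpha/2$, so
$\int_0^\infty\nm{z}^{1/2}dt\le C$. Integrating it again gives the first bound in
\eqref{eq:rate}. The second follows from \eqref{eq:kkt2}, which implies
$\dot h_i\ge-(\alpha+C\nm{z}^{1/2})h_i$. Applying \eqref{eq:rate} to constant
solutions shows that $x_e$ is isolated.
\end{proof}

By Lemmas~\ref{lem:equil} and \ref{lem:rate}, the equilibrium points in $\Cs$ are
countable, and every bounded solution converges to one of them.

The next computation follows the Jacobian formula of \cite[Lemma 1]{Source}. Here
it is needed away from the equilibrium, and with possibly dependent gradients.

\begin{lemma}[Closed-Loop Divergence]\label{lem:div}
Suppose that the $a_i$, $i\in\A$, do not span $\R^n$. Suppose also that
$\varepsilon>0$ or that these vectors are independent. For small $\eta>0$,
$f_{cl}$ is locally Lipschitz on the open set
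\begin{align*}
\mathcal N=\{x\in\intr\Cs:\nm{z}<\eta,\ \nm{z}^2<\eta h_i^{3/2}\ \forall i\in\A\},
\end{align*}
and $\dv f_{cl}\ge-(n-\tfrac12)\alpha$ almost everywhere on $\mathcal N$.
\end{lemma}

\begin{proof}
For $\I\subset\A$, the matrix $S$ is positive definite on $\mathcal N$. By (F3),
$f_{cl}$ is locally Lipschitz there, and it suffices to bound $\dv f_\I$ at
points where $\I=\{i:\lambda_i>0\}$. For small $\eta$ we have $b>1$ on
$\mathcal N$, so this $\I$ is nonempty. Put $\omega=\nm{z}\,\nm{S^{-1}}^{1/2}$.
If $\varepsilon>0$, then $S\succeq\Psi$ gives $\omega^2\le\eta/\varepsilon$. If
the $a_i$ are independent, then $\omega\le C\eta$.

Differentiate \eqref{eq:pieces} and the identity
$U^\T f_\I+\alpha h_\I+\Psi\lambda_\I=0$, and eliminate the derivative of
$\lambda_\I$. This gives
\begin{align}
Df_\I&=\Pi J-GUS^{-1}B-GUS^{-1}\Lambda U^\T, \label{eq:jac}\\
J&=(b-1)I+GK+\rho^{-2}x\zeta^\T. \nonumber
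\end{align}
Here $\Pi=I-GUS^{-1}U^\T$, the rows of $B$ are $(\nabla^2h_i\,f_\I)^\T$, and
$\Lambda=\diag\{\alpha+\frac32\varepsilon h_i^{1/2}\lambda_i\}$.

Let $Y=S^{-1/2}U^\T G^{1/2}$. Since $YY^\T+S^{-1/2}\Psi S^{-1/2}=I$,
\begin{align}
\nm{Y}\le1,\qquad\nm{\Psi^{1/2}S^{-1/2}}\le1. \label{eq:Y}
\end{align}
We bound the traces of the three terms in \eqref{eq:jac}.

{\bf First term.} We have $\Pi=G^{1/2}(I-Y^\T Y)G^{-1/2}$. Hence $\tr\Pi\ge0$ and
$\Pi G\succeq0$, so $\tr(\Pi GK)\ge0$. Also $U^\T\Pi=\Psi S^{-1}U^\T$, and
\eqref{eq:Y} gives $\zeta^\T\Pi x=O(\nm{\Psi}^{1/2})$. Therefore
$\tr(\Pi J)\ge-C\nm{z}^{3/4}$.

{\bf Second term.} By Lemma~\ref{lem:rate}, $B=O(\nm{z})$. Thus
$GUS^{-1}B=G^{1/2}Y^\T S^{-1/2}B=O(\omega)$.

{\bf Third term.} Its trace, without the minus sign, is
$\tr(\Lambda(I-\Psi S^{-1}))$. By \eqref{eq:Y}, the diagonal entries of
$I-\Psi S^{-1}$ lie in $[0,1]$. Their sum is $\tr(Y^\T Y)$, so the trace equals
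$\alpha\tr(Y^\T Y)+O(\nm{z}^{1/2})$. Choose a unit vector $v_0$ orthogonal to all
the $a_i$. Then $U^\T v_0=O(\nm{z})$, so $YG^{-1/2}v_0=O(\omega)$. Hence one
eigenvalue of $Y^\T Y$ is $O(\omega^2)$, and the others are at most one.

Together, these bounds give
\begin{align*}
\dv f_\I\ge-(n-1)\alpha-C\big(\nm{z}^{1/2}+\omega+\omega^2\big),
\end{align*}
with $C$ independent of $\eta$. It remains to take $\eta$ small.
\end{proof}

We now compare volumes, in the spirit of \cite{Rantzer}.

\begin{proposition}\label{prop:null}
Under the hypotheses of Lemma~\ref{lem:div}, there is a null set $Z$ such that
every solution in $\intr\Cs$ that converges to $x_e$ lies in $Z$ for all large
$t$.
\end{proposition}

\begin{proof}
Take $\eta$ small enough that $\mathcal N\subset\mathcal U$. Let $\Phi_t$ be the
flow on $\mathcal N$, and let $Z$ be the set of points whose forward orbit stays
in $\mathcal N$. It is a countable intersection of open sets. Along an interior
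solution converging to $x_e$, \eqref{eq:rate} shows that $\nm{z}^2/h_i^{3/2}$
decays at least like $e^{-\alpha t/2}$. Such a solution therefore lies in $Z$ for
all large $t$.

Let $Z'\subset Z$ be compact. For each $t>0$,
\begin{align*}
e^{-(n-1/2)\alpha t}\vol Z'\le\vol\Phi_t(Z')\le Ce^{-n\alpha t}.
\end{align*}
The upper bound follows from \eqref{eq:rate}. For the lower bound, mollify
$f_{cl}$ near the compact set swept by $Z'$ up to time $t$. Mollification
preserves the bound of Lemma~\ref{lem:div}, so Liouville's formula gives the
inequality for the smooth flows. These converge uniformly to $\Phi_t$ on $Z'$, so
their images eventually lie in any given neighborhood of $\Phi_t(Z')$. This
proves the lower bound. Letting $t\to\infty$ gives $\vol Z'=0$, and hence
$\vol Z=0$.
\end{proof}

\subsection{Global Behavior of Trajectories}

When the obstacles are cylinders, a solution can also escape to infinity along
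them. Such solutions are governed by smaller systems of the same form.

\begin{definition}[Subsystems]
For a nonempty index set $\B$, the \emph{subsystem} $\B$ is the closed loop of
\eqref{eq:system}--\eqref{eq:QP} on the space $E_\B$, with barriers $h_i$,
$i\in\B$, goal $P_\B q$, and the same $\rho$, $\alpha$ and $\varepsilon$.
\end{definition}

Each subsystem satisfies Assumption~\ref{as:main} with the same $r$, so all the
preceding results apply to it.

\begin{theorem}[Classification of Trajectories]\label{thm:global}
For every $\varepsilon\ge0$, each solution with $x(0)=x_0\in\Cs$ satisfies one of
the following:\\
{\bf(a)} It converges to $q$.\\
{\bf(b)} For some $\B$, the projection $P_\B x(t)$ is eventually a solution of
subsystem $\B$, and converges to one of its undesirable equilibrium points $x_e$.
Moreover, there is $\hat x\in\partial\Cs$ with $P_\B\hat x=x_e$ and
$\A(\hat x)\subset\B$.

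Let $\Delta$ be the minimum of $\nm{P_i\xi}$ over all $i$ and all $\xi$ on the
segment from $x_0$ to $q$. If $\Delta>r_0$, then {\bf(a)} holds, and for all $t$,
\begin{align}
\nm{x(t)}\le\frac{\max\{\nm{x_0},\nm{q}\}+r_0}{\min\{1,(\Delta-r_0)/R\}}.
\label{eq:transient}
\end{align}
\end{theorem}

\begin{proof}
Along the solution, $b$ and $\zeta$ are continuous. Define
\begin{align*}
\mu(t)=\exp\int_0^t(1-b),\quad\tau(t)=\int_0^t\mu,\quad
\theta=\frac{\mu}{1+\tau}.
\end{align*}
By \eqref{eq:cl},
\begin{align}
\frac{d}{dt}(\mu x)=\mu(q+\zeta),\qquad\int_0^t\mu b=1+\tau-\mu.
\label{eq:integral}
\end{align}
So $0<\theta\le1$. Integrating the first equation and using \eqref{eq:key} yields
\begin{align}
\xi:=\frac{x_0+\tau q}{1+\tau}=\theta x+(1-\theta)\bar p,
\qquad\nm{\bar p}\le r_0, \label{eq:shadow}
\end{align}
for some $\bar p=\bar p(t)$. The point $\xi$ lies on the segment from $x_0$ to
$q$. Also $\dot\theta=\theta(1-b-\theta)$, so $\dot\theta\ge0$ whenever no
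constraint is active.

{\bf Case 1.} Suppose that $\tau\to\infty$, so that $\xi\to q$. By convexity and
\eqref{eq:shadow}, for large $t$ and every $i$,
\begin{align}
\theta h_i(x)\ge h_i(\xi)\ge h_i(q)/2. \label{eq:away}
\end{align}
By Theorem~\ref{thm:basic}(iii), no constraint is then active when $\theta$ is
small. Hence $\theta$ is bounded away from zero, and $x$ is bounded by
\eqref{eq:shadow}. So $x$ converges to an equilibrium point, which lies in
$\intr\Cs$ by \eqref{eq:away}. By Lemma~\ref{lem:equil}, it is $q$.

{\bf Case 2.} Suppose that $\tau$ is bounded. Then $\int_0^t\mu b$ is monotone
and bounded, so $\mu$ converges by \eqref{eq:integral}. Its limit is zero, since
$\mu$ is integrable. As $\zeta$ is bounded, $\mu x$ converges to some $y_\infty$.

Let $\B=\{i:P_iy_\infty=0\}$. For $i\notin\B$, we have $\nm{P_ix}\to\infty$, so
constraint $i$ is inactive after some time $t_0$. The set $\B$ is nonempty, since
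otherwise $b=0$ after $t_0$ and $\mu\to\infty$. Write $P=P_\B$. After $t_0$, we
have $\zeta\in E_\B$, and so $b=\ip{Px}{\zeta}/\rho^2$. Projecting \eqref{eq:cl}
shows that $Pf_{cl}(x)$ satisfies the KKT conditions of subsystem $\B$ at $Px$,
with the same multipliers. Thus $Px(t)$ is a solution of that subsystem.

To see that it is bounded, let $T(t)=\mu(t)^{-1}\int_t^\infty\mu$. Then
$\int_t^\infty\mu b=\mu(t)(1+T)$ and $\dot T=-1-(1-b)T$. Since $Py_\infty=0$,
integrating \eqref{eq:integral} over $[t,\infty)$ gives
\begin{align}
\nm{Px+TPq}\le r_0(1+T). \label{eq:antipode}
\end{align}
Hence $\nm{P_ix}\ge T(\nm{P_iq}-r)-r$ for $i\in\B$, where $\nm{P_iq}>r$. When
$t\ge t_0$ and $T$ is large, no constraint is active, so $b=0$ and $\dot T<0$.
Therefore $T$ is bounded, and so is $Px$.

It follows that $Px$ converges to an equilibrium point $x_e$ of the subsystem. If
$x_e=Pq$, then eventually $b=0$ by Lemma~\ref{lem:equil}(i), contradicting
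$\mu\to0$. So $x_e$ is undesirable. Finally, take $\hat x=x_e+ky_\infty$ with $k$
large. Then $h_i(\hat x)=h_i(x_e)$ for $i\in\B$, and $h_i(\hat x)>0$ for
$i\notin\B$. This proves {\bf(b)}.

Now let $\Delta>r_0$. If some constraint is active, \eqref{eq:shadow} gives
$\Delta\le\theta R+r_0$. Since $\theta(0)=1$, we have
$\theta\ge\min\{1,(\Delta-r_0)/R\}$ at all times. With \eqref{eq:shadow}, this
proves \eqref{eq:transient}. Since $\frac{d}{dt}\log(1+\tau)=\theta$, the
solution is in Case 1.
\end{proof}

\subsection{Almost Global Stability of the Goal}

We can now prove the main result. For each $i$, let $T_i$ be the unique positive
number with $h_i(-T_iq)=0$.

\begin{theorem}[Almost Global Stability]\label{thm:main}
Let Assumption~\ref{as:main} hold, together with {\bf(R1)} or {\bf(R2)}. Then the
filter \eqref{eq:weight}--\eqref{eq:QP} keeps $\Cs$ invariant and makes $q$ AGAS
in each of the following cases:\\
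{\bf(i)} $\Cs$ has no corners, and $\rho\in(0,r]$ is arbitrary.\\
{\bf(ii)} $\dim E_i\ge2$ for all $i$, the numbers $T_i$ are distinct, and
$\rho\le\rho_0$, where $\rho_0>0$ depends only on the barriers, $r$ and $q$.
\end{theorem}

\begin{proof}
Local stability follows from Lemma~\ref{lem:equil}(i). Let $(\B,x_e)$ be a pair
that occurs in Theorem~\ref{thm:global}(b), and let $\A\subset\B$ index the
barriers of the subsystem that vanish at $x_e$. We first show that their
gradients do not span $E_\B$.

{\bf Case (i).} We have $\A=\A(\hat x)$, and these gradients are the same at
$x_e$ and at $\hat x$. Since $\hat x$ is not a corner, they span a proper
subspace of $E_\A\subset E_\B$.

{\bf Case (ii).} By \eqref{eq:cl} and \eqref{eq:key}, $x_e$ satisfies
\eqref{eq:antipode} with $T=1/(b_e-1)$. For $i\in\A$, the point $P_ix_e$ lies in
the bounded set $E_i\cap\{h_i=0\}$. So $T$ is bounded independently of $\rho$,
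$\alpha$ and $\varepsilon$, and $\nm{x_e+TP_\B q}\le C\rho^2$. If $\A$ contained
two indices $i\ne j$ along a sequence $\rho\to0$, a limit of the values $T$ would
equal both $T_i$ and $T_j$. Hence $\A$ has one element for small $\rho$, while
$\dim E_\B\ge2$.

In both cases, Proposition~\ref{prop:null} applies to the subsystem at $x_e$.
Under (R2), the independence that it requires is given by general position. It
provides a set $Z_{\B,x_e}$ that is null in $E_\B$. There are countably many
pairs $(\B,x_e)$, so
\begin{align*}
Z^*=\textstyle\bigcup_{(\B,x_e)}\big(Z_{\B,x_e}+E_\B^\perp\big)
\end{align*}
is null in $\R^n$. By Theorem~\ref{thm:global}, a solution in $\intr\Cs$ that
does not converge to $q$ lies in $Z^*$ at some integer time $k$. By
Lemma~\ref{lem:lip}, the time-$k$ map of the closed loop on $\intr\Cs$ is
injective and has a locally Lipschitz inverse. The preimage of $Z^*$ under this
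map is therefore null. The union of these preimages and $\partial\Cs$ is the
required null set.
\end{proof}

In case (i), the weight does not depend on the goal. For bounded obstacles, this
is impossible in the presence of a corner. The reason is the observation of
\cite{Source} about $n$-fold intersections. We prove the form needed here, which
allows dependent gradients and $\varepsilon>0$.

\begin{theorem}[Necessity]\label{thm:converse}
Let $E_i=\R^n$ for all $i$, and let $x_e$ be a corner. For every continuous
positive definite weight $\tilde H$ in \eqref{eq:QP} and every $\varepsilon\ge0$,
there is a nonempty open set of strictly safe goals for which $x_e$ is
asymptotically stable relative to $\Cs$.

Consequently, for bounded obstacles under Assumption~\ref{as:main} and
$\varepsilon>0$, a single continuous weight making every strictly safe goal AGAS
exists if and only if $\Cs$ has no corners.
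\end{theorem}

\begin{proof}
Define $z$, $\A$ and $a_i$ as before. The cone
$\mathcal K=\{\sum_{i\in\A}\ell_ia_i:\ell_i>0\}$ is open, because the $a_i$ span
$\R^n$. Since the obstacles are bounded, the strictly safe goals in
$x_e-\tilde H(x_e)^{-1}\mathcal K$ form a nonempty open set. Fix such a goal.
Near $x_e$, we can write
$\tilde H(x)(x-q)=\sum_{i\in\A}\ell_i(x)\nabla h_i(x)$ with continuous positive
$\ell_i$. Up to a term that depends only on $x$, the cost of the QP is
\begin{align*}
\tfrac12\nm{u}_{\tilde H}^2+\tfrac12\nm{\delta}^2
+\textstyle\sum_{i\in\A}\ell_id_i,\quad d_i=\ip{\nabla h_i}{u}+\alpha h_i.
\end{align*}
By \eqref{eq:conv1}, the pair $u=-\alpha z+C\nm{z}^2x$, $\delta=0$ is feasible
for large $C$ and small $z$. Its cost is $O(\nm{z}^2)$. At the optimum, the
constraints give $d_i\ge-C\nm{z}^{3/4}\nm{\delta}$. Comparing costs yields first
$\nm{\delta}=O(\nm{z}^{3/4})$, and then $d_i=O(\nm{z}^{3/2})$ for every $i\in\A$.

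Let $V=\sum_{i\in\A}h_i$. On $\Cs$ near $x_e$, we have
$c\nm{z}\le V\le C\nm{z}$, because $h_i\ge0$ and the $a_i$ span $\R^n$. Hence
$\dot V\le-\alpha V/2$ there, which proves stability.

The basin of $x_e$ contains a neighborhood of $(1+t)x_e\in\intr\Cs$ for small
$t>0$, so $q$ is not AGAS. The other direction of the equivalence is
Theorem~\ref{thm:main}(i).
\end{proof}

Finally, consider $M\ge2$ robots $\dot x_j=u_j$ in $\R^d$, with nominal inputs
$q_j-x_j$. The stacked state lies in $\R^{Md}$. There is one barrier for each
pair,
\begin{align*}
h_{jk}=\tfrac12\big(\nm{x_j-x_k}^2-D_{jk}^2\big),\qquad D_{jk}\ge D>0.
\end{align*}
All these obstacles contain the configuration in which every robot is at the
origin.

\begin{corollary}[Robot Teams]\label{cor:robots}
Let $d\ge2$, $\alpha>2$ and $0<\rho\le D/\sqrt2$. Let the goals satisfy
$\nm{q_j-q_k}>D_{jk}$. For every $M$, the filter
\eqref{eq:weight}--\eqref{eq:QP} prevents collisions, and:\\
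{\bf(i)} If $\varepsilon>0$, then $q$ is AGAS.\\
{\bf(ii)} If $\varepsilon=0$, and the vector $(D_{jk})$ lies outside a null set
that does not depend on $q$, then $q$ is AGAS for all sufficiently large
$\alpha$.\\
{\bf(iii)} For any $\varepsilon\ge0$, every solution from $x_0\in\Cs$ converges
to $q$ if the unfiltered motion from $x_0$ keeps all centers more than
$2\rho^2/D$ apart.
\end{corollary}

\begin{proof}
The space $E_{jk}$ consists of the vectors with $v_j=-v_k$ and all other
components zero, and $\nm{P_{jk}x}=\nm{x_j-x_k}/\sqrt2$. Hence
Assumption~\ref{as:main} holds with $r=D/\sqrt2$.

Let $x\in\partial\Cs$, with robots $j$ and $k$ in contact. Since $d\ge2$, there
is a skew-symmetric matrix $Q$ with $Q(x_j-x_k)\ne0$. The infinitesimal rotation
$(Qx_1,\dots,Qx_M)$ is orthogonal to all barrier gradients, but not to $E_{jk}$.
So $x$ is not a corner, and Theorem~\ref{thm:main}(i) gives (i).

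For (ii), apply Sard's theorem to each subfamily of the functions
$\nm{x_j-x_k}^2$. It shows that the boundaries are in general position for almost
every $(D_{jk})$, so (R2) holds for large $\alpha$. Part (iii) is the condition
$\Delta>r_0$ of Theorem~\ref{thm:global}.
\end{proof}

\begin{remark}[Other Shapes]
Translating convex bodies in $\R^d$, $d\ge2$, have barriers
$\varphi_{jk}(x_j-x_k)$ with bounded sets $\{\varphi_{jk}\le0\}$. Suppose that
these satisfy Assumption~\ref{as:main}. Then $1/T_{jk}$ is the Minkowski gauge of
$\{\varphi_{jk}\le0\}$ at $q_k-q_j$. Given two different pairs, vary the goal of
a robot that belongs to only one of them. Level sets of a gauge are null, so the
$T_{jk}$ are distinct for almost every $q$. By Theorem~\ref{thm:main}(ii), almost
every strictly safe goal is AGAS when $\varepsilon>0$ and $\rho$ is small enough,
depending on that goal.
\end{remark}

\begin{remark}[Limitations]
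The filter is centralized, and a conflict between two robots dilates the whole
team. It therefore needs free space and unbounded inputs. The bound
\eqref{eq:transient} is not uniform over initial states, and solutions in the
exceptional null set can be unbounded. For $\varepsilon=0$ without (R2), which
includes large teams with equal safety distances, Theorem~\ref{thm:global} still
holds, but we have not proved that the exceptional set is null.
\end{remark}

We close with two examples. The first shows that Corollary~\ref{cor:robots}(i)
fails for the usual weight $H=I$. Take four planar robots with $D_{jk}=1$, placed
at
\begin{align*}
x_1=-x_2=(\tfrac12,0),\qquad x_3=-x_4=(0,\tfrac{\sqrt3}{2}).
\end{align*}
Let $q_j=-2x_j$ for $j=1,2$, and $q_j=\frac45x_j$ for $j=3,4$. All distances
between goals exceed $1.2$. We have $x-q=\sum\lambda_{jk}\nabla h_{jk}$, with
$\lambda_{12}=\frac75$ and $\lambda_{jk}=\frac1{10}$ on the four sides of the
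rhombus. These five gradients are independent, and their orthogonal complement
consists of the infinitesimal translations and rotations.

Consider the Hessian of $\frac12\nm{x-q}^2-\sum\lambda_{jk}h_{jk}$ on this
complement. It is the identity on translations, takes the value
$\ip{x}{q}=\frac15$ on the rotation of unit angular speed, and has no cross
terms. Thus $x$ is a strict local minimizer of $\nm{x-q}$ on $\Cs$. With $H=I$,
this distance never increases, for any $\varepsilon\ge0$. An open set of initial
states therefore never reaches the goal. With the weight \eqref{eq:weight},
$\rho=1/\sqrt2$, $\alpha>2$ and $\varepsilon>0$, almost every safe initial state
does.

The second example is that of \cite{Source}: two overlapping ellipsoids in
$\R^3$, with an invertible input matrix. The controller used there has a stable
equilibrium point on the intersection of the two boundaries. Two gradients cannot
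span $\R^3$, so this safe set has no corners. Place the origin in the overlap and
apply Remark~\ref{rem:affine}. By Theorem~\ref{thm:main}(i), the filter with
$\alpha>2$ and $\varepsilon>0$ makes every strictly safe goal AGAS, whatever the
curvatures of the ellipsoids.

\end{document}
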